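# The Price of Under-Parameterization in Heterogeneous Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated representation learning (FRL), $M$ clients with $d$-dimensional inputs share a representation of width $k$. We study the under-parameterized regime, in which even the best linear representation of that width leaves an approximation error $\Gamma$. The clients' input covariances are unknown and may differ by a factor $\kappa$, so the optimal model is no longer given by a singular value decomposition. We prove that, up to logarithmic factors, the minimax number of samples per client for excess risk $\epsilon$ is

$$
\frac{k}{\epsilon}+\frac{dk}{M\epsilon}+\frac{\Gamma\,k\min\{\kappa k,d,M\}}{M\epsilon^2}.
$$

No eigengap, incoherence or task diversity is assumed. The first two terms are the cost of learning a well-specified model. The last is the price of under-parameterization, and it does not grow with the input dimension once $d\ge\kappa k$.

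The proof is algorithmic. Factored gradient descent with Gaussian noise in its backward pass reaches a neighborhood of any prescribed near-optimal model, with probability bounded below independently of $d$ and $M$. This gives a globally convergent federated algorithm that is sample-optimal, up to logarithms, for bounded $\kappa$. It also shows that minimizing a $\kappa$-conditioned convex function over rank-$k$ matrices has first-order oracle complexity $\exp(\Theta(\kappa k^2/\epsilon))$, for $\kappa\ge3$ and in high dimension.

## 1 Introduction

A shared representation lets many clients divide the cost of a high-dimensional learning problem. If all client models lie in one $k$-dimensional subspace, each client pays for its own $k$ head parameters and for a $1/M$ share of the $dk$ common ones (Tripuraneni et al., 2021; Collins et al., 2021).

Liu, Shen and Yang (2024) pointed out that on edge devices the width is set by hardware and will often be too small to fit every client. They introduced this under-parameterized regime and proved that their algorithm, FLUTE, finds the best rank-$k$ linear model. Their analysis leaves open whether the benefit of collaboration survives in three situations typical of federated learning.

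- **Scarce local data.** Their sample size condition contains the total squared norm of the client models. For unit-norm models it requires $N\gtrsim\max\{d,M\}$ samples per client, enough for each client to learn alone.
- **Heterogeneous inputs.** Their clients all have identity covariance, which makes the optimum a truncated SVD. With client-specific covariances the problem contains weighted low-rank approximation, which is NP-hard in general (Gillis and Glineur, 2011).
- **No spectral gap.** Their bound grows as the tenth power of an inverse eigengap. A width chosen for hardware reasons need not fall at a gap.

We treat all three together and determine the sample complexity. Our contributions are as follows.

- **Algorithm design.** We propose FLUTE-NF, a version of FLUTE with *noisy feedback*. The forward pass uses the current weights, and the backward pass uses randomly perturbed weights. With restarts it attains near-optimal risk at width $k$, despite spurious local minima. Neither the number of rounds nor the number of restarts depends on $d$ or $M$.
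- **Theoretical guarantees.** We prove upper and lower bounds on the sample complexity that match, up to logarithms, in all of $d,M,k,\kappa,\Gamma,\epsilon$. With enough clients, $\tilde O(k/\epsilon)$ samples each suffice, as if the optimal representation were known. For general convex losses we determine the oracle complexity up to a constant in the exponent.
- **Technical contributions.** We show that the models with excess risk at most $u$ can be covered by $\exp(O(\kappa k^2\Gamma/u))$ balls of radius $O(\sqrt u)$, in every dimension. This replaces spectral perturbation theory in a setting that has no spectral description of the optimum.

## 2 Related Work

**Representation learning.** For an exactly shared subspace, Du et al. (2021) and Tripuraneni et al. (2021) proved fast rates. Niu et al. (2024) and Cai et al. (2026) obtained sharp subspace estimation rates, and Even and Massoulié (2025) treated general convex losses. Tian et al. (2023) allow approximately shared subspaces, but their estimator is not confined to one common representation.

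Agnostic bounds based on uniform convergence, such as those of Maurer et al. (2016), scale as $1/\epsilon^2$ in every term. Oracle inequalities for rank-based estimators (Bunea et al., 2011) lose a factor on the approximation error. Optimizing that factor corresponds to a term of order $\Gamma k(d+M)/(M\epsilon^2)$. Nuclear-norm estimators lose no such factor (Koltchinskii et al., 2011), but need not have rank $k$.

That nonconvex classes can force a $1/\epsilon^2$ term goes back to Lee et al. (1998). Lecué and Mendelson (2010) related this term to the size of the set of risk minimizers. We determine how large that set can be for low-rank models.

**Federated representation learning.** Collins et al. (2021) analyze the well-specified case. The closest work to ours is Liu et al. (2024). We take from it the problem, the balancing penalty and the joint update of representation and heads at the server. Our proofs do not use its theorems.

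**Low-rank matrix factorization.** Benign-landscape results require a nearly isotropic loss (Ge et al., 2017), and our treatment of the balancing penalty follows that literature. For general condition numbers, polynomial-time methods increase the rank (Shalev-Shwartz et al., 2011; Axiotis and Sviridenko, 2021; Bhaskara et al., 2021). Razenshteyn et al. (2016) keep rank $k$ when the weight matrix has low rank. Barak et al. (2017) and Anderson et al. (2026) round convex hierarchies for other low-rank problems. They use the related idea that a limited amount of conditioning nearly decouples the two factors.

Random backward weights were introduced by Lillicrap et al. (2016) and studied for matrix factorization by Garg and Vempala (2021). There the backward weights are fixed, whereas ours are resampled and centered at the true weights. Steering a process and paying relative entropy is a classical device (Freidlin and Wentzell, 1984), as is passing from small-ball probabilities to covering numbers (Kuelbs and Li, 1993).

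## 3 Problem Formulation

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\|v\|_{\Sigma_i}^2=v^\top\Sigma_iv$. Positive constants $C,c$ depend only on the constant $K$ below and may change between lines. Throughout, $1\le k\le\min\{d,M\}$.

**FL with a common linear representation.** Client $i\in[M]$ holds $2N$ independent samples from its own distribution of $(x,y)\in\mathbb R^d\times\mathbb R$. The clients' datasets are independent. The first $N$ samples are used for training and the rest for fitting the final head.

A model is a product $A=BW$ of a representation $B\in\mathbb R^{d\times k}$ and heads $W\in\mathbb R^{k\times M}$. Client $i$ predicts $x^\top a_i$, where $a_i=\sqrt M\,Ae_i$. We use this scaling to pass between any $d\times M$ matrix and its $M$ *client vectors*. With $\Sigma_i=\mathbb E_i[xx^\top]$, we have

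$$
\|A\|_F^2=\frac1M\sum_i\|a_i\|^2,\qquad \|A\|_\Sigma^2:=\frac1M\sum_i\|a_i\|_{\Sigma_i}^2 .
$$

The risk is $L(A)=\frac1M\sum_i\mathbb E_i(x^\top a_i-y)^2$. Its empirical version on the training samples is $\hat L(A)=\frac1M\sum_i\hat L_i(a_i)$. Let $\Phi$ have client vectors $\phi_i=\Sigma_i^{-1}\mathbb E_i[xy]$. Then

$$
F(A):=L(A)-L(\Phi)=\|A-\Phi\|_\Sigma^2 .
$$

Let $A^*$ minimize $F$ over matrices of rank at most $k$. Write $F^*=F(A^*)$, and let $\mathcal E(A)=F(A)-F^*$ be the excess risk. The problem is *under-parameterized* when $F^*>0$. The learner must return a model of rank at most $k$ with small excess risk.

**Assumption 3.1.** There are $\kappa\ge1$, $\Gamma\in[0,1]$ and a constant $K\ge2$ such that $F^*\le\Gamma$ and, for every client and every $v\in\mathbb R^d$,

$$
I\preceq\Sigma_i\preceq\kappa I,\qquad \|v^\top x\|_{\psi_2}\le K\|v\|_{\Sigma_i},\qquad \|y\|_{\psi_2}\le K,\qquad \mathbb E_i y^2\le1 .
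$$

The labels need not follow a linear model. Since $\|\phi_i\|_{\Sigma_i}\le1$, we have $F(0)\le1$, so $\Gamma=1$ is always valid. For any $B$, the best heads make $a_i$ a $\Sigma_i$-orthogonal projection of $\phi_i$. Such models, including $A^*$, satisfy

$$
\|a_i\|\le\|a_i\|_{\Sigma_i}\le1\quad\text{for all }i. \tag{1}
$$

## 4 The FLUTE-NF Algorithm

### 4.1 Challenges

When all covariances are equal, the balanced factored loss has no spurious local minima. Mild heterogeneity destroys this property.

**Example 1.** Let $d=M=2$ and $k=1$. Take $\phi_1=e_1$, $\phi_2=e_2/\sqrt2$, $\Sigma_1=\mathrm{diag}(1,2)$ and $\Sigma_2=\mathrm{diag}(2,1)$. For a unit vector $B$ with $B_1^2=t$,

$$
\min_WF(BW)=\frac34-\frac{t}{2(2-t)}-\frac{1-t}{4(1+t)} .
$$

The minimum is $1/4$, at $t=1$. At $t=0$ the value is $1/2$ and the derivative is positive. So $B=e_2$ is a local minimum with excess risk $1/4$, even with infinite data. Its factors can be balanced, so the balancing penalty does not remove it.

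Isotropic noise could escape such a point, but its total variance grows with $k(d+M)$. We need noise whose size does not depend on the dimension.

### 4.2 A New Backward Pass

Let $G=\nabla F(BW)$. Backpropagation moves $B$ along $-GW^\top$ and $W$ along $-B^\top G$. Suppose that the backward pass instead used the midpoints $B_{1/2}=(B+B^*)/2$ and $W_{1/2}=(W+W^*)/2$, where $A^*=B^*W^*$. Then

$$
\langle GW_{1/2}^\top,B-B^*\rangle+\langle B_{1/2}^\top G,W-W^*\rangle=\langle G,A-A^*\rangle\ge\mathcal E(A). \tag{2}
$$

This is the inequality that drives convex gradient descent. We do not know the midpoints, but Gaussian perturbations of the backward weights can imitate them at a controlled cost in probability. The perturbations reach the parameters only after multiplication by $G$. Their total variance is therefore proportional to $k\|G\|_F^2\le4\kappa kF(A)$, with no factor of $d$ or $M$.

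### 4.3 FLUTE-NF for Linear Models

Fix $\epsilon,\delta\in(0,1/2]$, and put

$$
\ell_0=\log\frac{2\kappa}{\epsilon\delta},\qquad \ell=\ell_0+\log(dM),\qquad \theta=\sqrt{\epsilon/k}.
$$

Define

$$
\Theta=\begin{pmatrix}B\\W^\top\end{pmatrix},\qquad [G]=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad R(\Theta)=\tfrac18\|B^\top B-WW^\top\|_F^2 .
$$

Let $G_\theta$ be obtained from $G$ by replacing each singular value $\sigma$ with $(\sigma-\theta)_+$. Let $\Pi$ be the Euclidean projection onto the ball $\|\Theta\|_F^2\le6\sqrt k$. A round has three steps.

**Server broadcast.** The server sends $a_i$ to client $i$.

**Client update.** The client sets $\bar a_i=a_i/\max\{1,\|a_i\|\}$ and returns

$$
g_i=\frac2N\sum_{j=1}^N\mathrm{clip}_b(x_{ij}^\top\bar a_i-y_{ij})\,x_{ij}+4(a_i-\bar a_i). \tag{3}
$$

Here $\mathrm{clip}_b$ truncates to $[-b,b]$, with $b=C\sqrt{\kappa\ell}$.

**Server update.** Let $G=G(A)$ have client vectors $g_i$. The server draws $Z\in\mathbb R^{(d+M)\times k}$ with independent standard Gaussian entries and sets

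$$
\Theta^+=\Pi\Big(\Theta-\eta\big([G]\Theta+\xi[G_\theta]Z+\nabla R(\Theta)\big)\Big). \tag{4}
$$

> **Algorithm 1 (FLUTE-NF).**
>
> *One run.* Start at $\Theta=0$, and let $s$ be the least integer with $4^s\epsilon\ge1$. For each stage $u=4^s\epsilon,4^{s-1}\epsilon,\dots,\epsilon$:
>
> 1. Set $\eta=\dfrac{u}{10^4\kappa^2k^{3/2}}$, $\ \xi^2=\dfrac{u}{50\eta\kappa k(\Gamma+u)}$ and $T=\Big\lceil\dfrac{80}{\eta}\sqrt{k/u}\Big\rceil$.
> 2. Perform $T$ rounds, starting from $\Theta_0=\Theta$.
> 3. Set $\Theta=\Theta_t$, with $t$ uniform on $\{0,\dots,T-1\}$.
>
> *Selection.* Among independent runs, keep the final representation $\hat B$ with the smallest $\min_W\hat L(\hat BW)$.
>
> *Heads.* Each client fits its head by least squares on its remaining $N$ samples.

All rounds and runs reuse the same training data. In each round of a run, a client receives $d$ numbers and sends $d$ numbers.

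## 5 Theoretical Guarantees

Assumption 3.1 holds throughout this section. Define

$$
D=k\min\{\kappa k,d,M\},\qquad N_1=\frac{k(d+M)}{M\epsilon},\qquad N_2=\frac{\Gamma D}{M\epsilon^2}.
$$

### 5.1 Main Results

**Theorem 5.1 (Sample complexity).**

(i) *Suppose $N\ge C(\ell N_1+\ell_0^3N_2)$. Let $\hat B$, computed from the training samples, minimize $B\mapsto\min_W\hat L(BW)$ to within $\epsilon$. Fit the heads as in Algorithm 1. With probability at least $1-\delta$, the resulting model has excess risk at most $5\epsilon$.*

(ii) *Suppose $\min\{d,M\}\ge2k$ and $\epsilon\le c$. Consider any estimator that returns a model of rank at most $k$. If its excess risk is at most $\epsilon$ with probability at least $1/2$ on every instance satisfying Assumption 3.1, then $N\ge c(N_1+N_2)$. This holds even for Gaussian linear models with known covariances and centralized data.*

**Remark 5.2.** Up to logarithms, under-parameterization costs no extra samples whenever $d+M\ge\Gamma\kappa k/\epsilon$. If $M\ge\max\{d,\Gamma\kappa k/\epsilon\}$, then $\tilde O(k/\epsilon)$ samples per client suffice. In particular, clients do not need enough data to estimate their own $\phi_i$.

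**Remark 5.3.** The estimator in (i) commutes with invertible linear changes of coordinates. It therefore suffices that $\Sigma_0\preceq\Sigma_i\preceq\kappa\Sigma_0$ for some unknown $\Sigma_0\succ0$. Thus $\kappa$ measures how much the clients differ, and common ill-conditioning is harmless. As heterogeneity grows, $D$ rises linearly from $k^2$ to $k\min\{d,M\}$.

**Theorem 5.4 (Global convergence).** *Suppose $N\ge C(\kappa^2\ell^2N_1+\ell_0^3N_2)$, and let Algorithm 1 use at least*

$$
\exp\!\big(C\kappa k^2(\Gamma/\epsilon+\log(1/\epsilon))\big)\,\log(1/\delta)
$$

*runs. Each run takes $O(\kappa^2k^2\epsilon^{-3/2})$ rounds. With probability at least $1-\delta$, the output has excess risk at most $130\epsilon$.*

**Remark 5.5.** For bounded $\kappa$, this sample size is optimal up to logarithms. For growing $\kappa$, our algorithmic guarantee has an extra factor $\kappa^2$ on $N_1$, and we do not know whether it can be removed. The dependence on $\kappa$ in the term $N_2$ is optimal.

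Both upper bounds rest on a structural result about the sets

$$
\mathcal S_u=\{A:\operatorname{rank}A\le k,\ \mathcal E(A)\le u\}.
$$

**Theorem 5.6 (Near-optimal models).** *Let $0<u\le\Gamma$. Any subset of $\mathcal S_u$ whose pairwise $\|\cdot\|_\Sigma$-distances exceed $20\sqrt u$ has at most $\exp(C\kappa k^2\Gamma/u)$ elements.*

### 5.2 Proof Sketch

**Challenges of the analysis.** Fast rates usually follow because a model with small excess risk is close to the optimum. Here there may be many distant optima. Deciding between them produces the $1/\epsilon^2$ term, so we must count them without any formula for where they are.

**Main steps of the proof.** First, we fix a near-optimal target and shift the mean of $Z$ so that the backward weights are centered at the midpoints in (2). The shifted process converges to the target, and the shift has dimension-free relative entropy. Hence the original process reaches the target with dimension-free probability.

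Second, the original process does not depend on the target. Its output cannot be near two well-separated targets at once, which gives Theorem 5.6 (Appendix A).

Third, we compare empirical and true risks by chaining. Theorem 5.6 controls the long links. Only the last, short link depends on the $k(d+M)$ parameters, and it contributes $N_1$ (Appendix B).

For the lower bound, we split the clients into about $\kappa$ groups, each with large variance on its own coordinates. Each group then poses a separate problem with about $k^2$ degrees of freedom (Appendix C).

## 6 General FLUTE-NF

The method extends beyond least squares. For a differentiable $F:\mathbb R^{d\times M}\to\mathbb R$, write

$$
\mathrm{Br}(A',A)=F(A')-F(A)-\langle\nabla F(A),A'-A\rangle .
$$

Let $\mathcal F_\kappa$ be the class of functions with unconstrained minimum $0$, with $F(0)\le1$, and with

$$
\|A'-A\|_F^2\le\mathrm{Br}(A',A)\le\kappa\|A'-A\|_F^2\quad\text{for all }A,A'.
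$$

Every smooth, strongly convex function of condition number $\kappa$ can be normalized to this form. Examples include weighted low-rank approximation with arbitrary weights in $[1,\kappa]$, and cross-entropy with a ridge penalty on $BW$. As before, $F^*$ is the minimum over rank at most $k$. General FLUTE-NF uses $G=\nabla F(A)$ in (4) and keeps the run with the smallest value of $F$.

**Theorem 6.1 (Oracle complexity).**

(i) *For every $F\in\mathcal F_\kappa$, General FLUTE-NF finds a matrix of rank at most $k$ with $F(A)\le F^*+\epsilon$, with probability at least $1/2$, using $\exp(C\kappa k^2/\epsilon)$ value and gradient queries.*

(ii) *If $\kappa\ge3$, $\epsilon\le c$ and $\min\{d,M\}\ge\kappa k/\epsilon$, every randomized algorithm with this guarantee needs $\exp(c\kappa k^2/\epsilon)$ queries.*

The lower bound concerns black-box losses. It does not determine the running time needed for least-squares FRL.

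## 7 Conclusion

We determined the sample complexity of under-parameterized linear FRL with heterogeneous inputs, up to logarithmic factors. The quantity $\kappa k^2$ governs both the statistical price of the width constraint and the black-box cost of optimizing under it. Two questions remain: whether the factor $\kappa^2$ in Theorem 5.4 is needed, and whether a counterpart of Theorem 5.6 holds for nonlinear representations.

## A Analysis of the FLUTE-NF Dynamics

### A.1 Preliminaries

Call $\Theta$ *balanced* if $B^\top B=WW^\top$. Fix a target $A^\dagger$ of rank at most $k$ with $\|A^\dagger\|_F\le3$. Its SVD gives a balanced factor $\Theta^\dagger$ with $\|\Theta^\dagger\|_F^2=2\|A^\dagger\|_*\le6\sqrt k$.

Write $S=\Theta\Theta^\top$ and $S^\dagger=\Theta^\dagger\Theta^{\dagger\top}$. Their upper right blocks are $A$ and $A^\dagger$. Choose, measurably in $\Theta$, an orthogonal matrix $O$ minimizing $\|\Theta-\Theta^\dagger O\|_F$, and put

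$$
\Delta=\Theta-\Theta^\dagger O,\qquad q(\Theta)=\|\Delta\|_F^2 .
$$

**Lemma A.1.** *For every $\Theta$ and every $d\times M$ matrix $G$:*

1. $q(\Theta)\le\sqrt{2k}\,\|S-S^\dagger\|_F$.
2. $\langle[G](\Theta-\Delta/2),\Delta\rangle=\langle G,A-A^\dagger\rangle$.
3. $\langle\nabla R(\Theta),\Delta\rangle\ge\frac18\|S-S^\dagger\|_F^2-\frac12\|A-A^\dagger\|_F^2$.
4. *If $\Theta$ is balanced, then $\|S-S^\dagger\|_F\le2\|A-A^\dagger\|_F$.*

*Proof.* We have $q=\operatorname{tr}S+\operatorname{tr}S^\dagger-2\|\Theta^\top\Theta^\dagger\|_*$. By polar decomposition,

$$
\|\Theta^\top\Theta^\dagger\|_*=\|S^{1/2}(S^\dagger)^{1/2}\|_*\ge\operatorname{tr}\big(S^{1/2}(S^\dagger)^{1/2}\big).
$$

Hence $q\le\|S^{1/2}-(S^\dagger)^{1/2}\|_F^2\le\|S-S^\dagger\|_*$. The second step is the inequality of Powers and Størmer (1970) for positive semidefinite matrices. Since $\operatorname{rank}(S-S^\dagger)\le2k$, part 1 follows.

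Expanding $S^\dagger=(\Theta-\Delta)(\Theta-\Delta)^\top$ gives

$$
\Theta\Delta^\top+\Delta\Theta^\top=S-S^\dagger+\Delta\Delta^\top . \tag{5}
$$

Taking the inner product with the symmetric matrix $\frac12[G]$ gives part 2.

Let $J=\mathrm{diag}(I_d,-I_M)$ and $\Lambda(X,Y)=\langle JXJ,Y\rangle$. This symmetric bilinear form is nonnegative on pairs of positive semidefinite matrices. Moreover, $\Lambda(S,S)=8R(\Theta)$, $\Lambda(S^\dagger,S^\dagger)=0$, and

$$
\Lambda(S-S^\dagger,S-S^\dagger)=\|S-S^\dagger\|_F^2-4\|A-A^\dagger\|_F^2 . \tag{6}
$$

Since $\nabla R=\frac12JSJ\Theta$, identity (5) gives

$$
\langle\nabla R,\Delta\rangle\ge\tfrac14\Lambda(S,S-S^\dagger)=\tfrac18\Lambda(S,S)+\tfrac18\Lambda(S-S^\dagger,S-S^\dagger).
$$

This proves part 3. If $\Theta$ is balanced, the left side of (6) equals $-2\Lambda(S,S^\dagger)\le0$, which proves part 4. ∎

### A.2 Steering to a Target

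**Proposition A.2.** *Let $0<\epsilon\le1$ and $\theta=\sqrt{\epsilon/k}$. Let $G(\cdot)$ and $\psi(\cdot)\ge0$ be measurable maps. Suppose that, whenever $\operatorname{rank}A\le k$ and $\|A\|_F\le3\sqrt k$,*

- (a) $\langle G(A),A-A^\dagger\rangle\ge\psi(A)+\frac12\|A-A^\dagger\|_F^2-\epsilon$;
- (b) $\|G(A)_\theta\|_F^2\le25\kappa(\Gamma+\epsilon+\psi(A))$;
- (c) $\|G(A)\|_{\rm op}\le17\kappa\sqrt k$.

*Let $s\ge0$ be an integer with $4^s\epsilon\le4$. Run the stages $u=4^s\epsilon,\dots,\epsilon$ of Algorithm 1 with this $G$, from a point of the ball $\|\Theta\|_F^2\le6\sqrt k$ with $q\le40\sqrt{k4^s\epsilon}$. Then the output $A_{\rm out}$ satisfies*

$$
\mathbb P\big(\psi(A_{\rm out})\le50\epsilon\big)\ge\exp\big(-C\kappa k^2(s+1+\Gamma/\epsilon)\big).
$$

The initialization in Algorithm 1 meets this requirement, because $q(0)\le6\sqrt k$.

*Proof.* All iterates have $\|A\|_F\le\frac12\|\Theta\|_F^2\le3\sqrt k$, so (a)–(c) apply to them. Define a second law $\mathbb Q$ for the run. Under $\mathbb Q$, given the past, $Z$ is Gaussian with identity covariance and mean $-\Delta/(2\xi)$. The random indices keep their distribution. Then

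$$
\Theta^+=\Pi\big(\Theta-\eta h-\eta\xi[G_\theta]Z'\big),\qquad h=[G]\Theta+\nabla R(\Theta)-\tfrac12[G_\theta]\Delta,
$$

where $Z'$ is standard Gaussian given the past.

**Step 1: One round.** Put $\Psi=\psi(A)+\frac18\|S-S^\dagger\|_F^2$. By Lemma A.1(1),

$$
q\le4\sqrt{k\Psi}. \tag{7}
$$

Write $h=[G](\Theta-\Delta/2)+\nabla R+\frac12[G-G_\theta]\Delta$. Lemma A.1(2–3), condition (a) and $\|G-G_\theta\|_{\rm op}\le\theta$ give

$$
\langle h,\Delta\rangle\ge\Psi-\epsilon-\tfrac12\theta q\ge\Psi-\epsilon-2\sqrt{\epsilon\Psi}\ge\tfrac34\Psi-5\epsilon .
$$

Let $\rho^2=6\sqrt k$. Condition (c) and $\|\Delta\|_F\le2\rho$ give

$$
\|h\|_F\le34\kappa\sqrt k\rho+\tfrac12\rho^3\le37\kappa\sqrt k\rho,
$$

so $\eta\|h\|_F^2\le u$. By (b) and $\epsilon\le u$, the expected squared norm of the noise is

$$
2k\eta^2\xi^2\|G_\theta\|_F^2\le\eta u\,\frac{\Gamma+\epsilon+\Psi}{\Gamma+u}\le\eta(u+\Psi).
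$$

The projection $\Pi$ does not increase the distance to $\Theta^\dagger O$. Therefore

$$
\mathbb E_{\mathbb Q}[q(\Theta^+)\mid\text{past}]\le q(\Theta)-\tfrac12\eta\Psi+12\eta u . \tag{8}
$$

**Step 2: One stage.** Suppose the stage starts with $\mathbb E_{\mathbb Q}q\le40\sqrt{ku}$. Summing (8) gives

$$
\frac1T\sum_{t<T}\mathbb E_{\mathbb Q}\Psi_t\le\frac{80\sqrt{ku}}{\eta T}+24u\le25u .
$$

By (7) and Jensen's inequality,

$$
\frac1T\sum_{t<T}\mathbb E_{\mathbb Q}q_t\le20\sqrt{ku}=40\sqrt{k\,u/4}. \tag{9}
$$

This is the starting condition for the next stage. By induction, the final output has $\mathbb E_{\mathbb Q}\psi\le25\epsilon$. Hence the event $\Omega=\{\psi(A_{\rm out})\le50\epsilon\}$ has $\mathbb Q(\Omega)\ge1/2$.

**Step 3: The cost of steering.** By the chain rule, each round contributes $\mathbb E_{\mathbb Q}q_t/(8\xi^2)$ to $\mathrm{KL}(\mathbb Q\|\mathbb P)$. By (9) and $\eta T\le81\sqrt{k/u}$, a stage contributes at most

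$$
\frac{20T\sqrt{ku}}{8\xi^2}=125\,\eta T\sqrt{ku}\;\kappa k\,\frac{\Gamma+u}{u}\le C\kappa k^2(1+\Gamma/u).
$$

Summing over stages gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\kappa k^2(s+1+\Gamma/\epsilon)$. Data processing gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\Omega)\log\frac1{\mathbb P(\Omega)}-\log2,
$$

and the proposition follows. ∎

### A.3 Proofs of Theorems 5.6 and 6.1(i)

Let $F\in\mathcal F_\kappa$ have unconstrained minimizer $\Phi$, and suppose $F^*\le\Gamma\le1$. This includes the function $F$ of Section 3. The defining inequalities give

$$
\|A-\Phi\|_F^2\le F(A)\le\kappa\|A-\Phi\|_F^2,\qquad\|\nabla F(A)\|_F^2\le4\kappa F(A). \tag{10}
$$

The last bound follows from $F(A-\nabla F(A)/(2\kappa))\ge0$. In particular, $\|\Phi\|_F\le1$.

Take any $A^\dagger$ of rank at most $k$ with $F(A^\dagger)\le F^*+\epsilon$, where $\epsilon\le1$. Then $\|A^\dagger\|_F\le\sqrt2+1\le3$. Put

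$$
G=\nabla F,\qquad\psi(A)=F(A)-F^*+\tfrac12\mathrm{Br}(A^\dagger,A).
$$

The identity $\langle G,A-A^\dagger\rangle=F(A)-F(A^\dagger)+\mathrm{Br}(A^\dagger,A)$ gives (a). The bounds (10) give (b) and (c). So Proposition A.2 applies to every such target.

*Proof of Theorem 6.1(i).* Use $A^\dagger=A^*$, $\Gamma=1$ and accuracy $\epsilon/50$. One run makes $O(\kappa^2k^2\epsilon^{-3/2})$ queries and succeeds with probability at least $\exp(-C\kappa k^2/\epsilon)$. Independent repetition proves the claim. ∎

*Proof of Theorem 5.6.* Use accuracy $\epsilon=u$, and let $s$ be the least integer with $4^su\ge\Gamma$. Start at a balanced factor of $A^*$. Every $A^\dagger\in\mathcal S_u$ has

$$
\|A^\dagger-A^*\|_F\le\sqrt{2\Gamma}+\sqrt\Gamma\le3\sqrt\Gamma .
$$

By Lemma A.1(1) and (4), the initial value of $q$ is at most $6\sqrt{2k\Gamma}\le40\sqrt{k4^su}$.

Here $\mathrm{Br}(A^\dagger,A)=\|A-A^\dagger\|_\Sigma^2$ and $s+1\le C\Gamma/u$. Proposition A.2 gives

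$$
\mathbb P\big(\|A_{\rm out}-A^\dagger\|_\Sigma\le10\sqrt u\big)\ge\exp(-C\kappa k^2\Gamma/u).
$$

The law of $A_{\rm out}$ does not depend on $A^\dagger$. For targets more than $20\sqrt u$ apart these events are disjoint, so their probabilities sum to at most one. ∎

## B Analysis of the Sample Complexity

Put $n=MN$, and assume $N\ge C(\ell N_1+\ell_0^3N_2)$ throughout this appendix. We use the standard volumetric net bound and the sub-Gaussian and sub-exponential tail inequalities (Vershynin, 2018, Chapters 2 and 4). We intersect a bounded number of events of probability at least $1-C\delta$. Rescaling $\delta$ changes only constants.

### B.1 Step 1: Uniform Comparison of Risks

Define

$$
\mathcal K=\{A:\operatorname{rank}A\le k,\ \max_i\|a_i\|_{\Sigma_i}\le5\},\qquad \nu(A)=\hat L(A)-\hat L(A^*)-\mathcal E(A).
$$

**Lemma B.1.** *For $\epsilon\le u\le\Gamma$, the set $\mathcal K\cap\mathcal S_u$ contains a $20\sqrt u$-net in $\|\cdot\|_\Sigma$ of log-cardinality at most $CD\ell_0\Gamma/u$.*

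*Proof.* Take a maximal subset with pairwise distances above $20\sqrt u$. Theorem 5.6 bounds its log-cardinality by $C\kappa k^2\Gamma/u$. It remains to prove the alternative bound $Ck\min\{d,M\}\ell_0$.

Suppose $d\le M$. Take an operator-norm net of the orthonormal $d\times k$ matrices, with radius $\zeta=u/(12\sqrt\kappa)$ and at most $(3/\zeta)^{dk}$ elements. For each $B'$ in the net, let $A_{B'}$ minimize $F$ over the linear space $\{B'W:W\in\mathbb R^{k\times M}\}$.

Write $A\in\mathcal S_u$ as $BW$ with $B$ orthonormal, so that $\|W\|_F\le3$. For the nearest $B'$ we have $\|A-B'W\|_\Sigma\le u/4$, and hence $F(B'W)\le F^*+2u$. Since $F(A_{B'})\ge F^*$, Pythagoras' theorem gives $\|B'W-A_{B'}\|_\Sigma^2\le2u$.

Thus the balls of radius $2\sqrt u$ around the $A_{B'}$ cover $\mathcal S_u$. Each contains at most one point of the separated set. If $M<d$, use orthonormal rows of $W$ instead. ∎

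**Lemma B.2.** *With probability at least $1-C\delta$, every $A\in\mathcal K$ satisfies $|\nu(A)|\le\frac14\mathcal E(A)+\epsilon$.*

*Proof.* For $A,A'\in\mathcal K$, the difference of the losses on a sample of client $i$ is

$$
\big(x^\top(a_i-a_i')\big)\big(x^\top(a_i+a_i')-2y\big).
$$

Its $\psi_1$-norm is at most $C\|a_i-a_i'\|_{\Sigma_i}$, and $\|a_i-a_i'\|_{\Sigma_i}\le10$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,

$$
|\nu(A)-\nu(A')|\le C\big(\|A-A'\|_\Sigma\sqrt{z/n}+z/n\big). \tag{11}
$$

Fix $c_0=1/400$.

*Short links.* Write the client vectors of $A\in\mathcal K$ as an orthonormal $d\times k$ matrix times vectors of norm at most $5$. Discretizing both shows that $\mathcal K$ contains a $\zeta$-net for the metric $\max_i\|a_i-a_i'\|$ with at most $(C/\zeta)^{k(d+M)}$ elements.

By Markov's inequality, with probability at least $1-\delta$,

$$
\frac1n\sum_{i,j}\big(\|x_{ij}\|^2+y_{ij}^2\big)\le\frac{2\kappa d}{\delta}. \tag{12}
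$$

On this event $\nu$ is $C\kappa d/\delta$-Lipschitz on $\mathcal K$ in that metric. Take $\zeta=c\epsilon\delta/(\kappa d)$, and apply (11) to all pairs in the net with $z=Ck(d+M)\ell$. The sample size assumption makes $z/n$ a sufficiently small multiple of $\epsilon$. We obtain

$$
|\nu(A)-\nu(A')|\le c_0\big(\sqrt\epsilon\,\|A-A'\|_\Sigma+\epsilon\big)\quad\text{for all }A,A'\in\mathcal K. \tag{13}
$$

*Long links.* Let $u_j=4^j\epsilon$, and let $s\ge0$ be least with $u_s\ge\Gamma$. Then $s\le\ell_0$. For $j<s$, let $\mathcal N_j$ be the net of $\mathcal K\cap\mathcal S_{u_j}$ from Lemma B.1. For $j\ge s$, let $\mathcal N_j=\{A^*\}$. This is also a net, because every point of $\mathcal S_{u_j}$ is then within $3\sqrt{u_j}$ of $A^*$.

For $j<s$, apply (11) with $z=CD\ell_0\Gamma/u_j$ to all pairs in $\mathcal N_j\times\mathcal N_{j+1}$ at distance at most $60\sqrt{u_j}$. Since $z\ge C\ell_0$, we may also take a union bound over $j$. With probability at least $1-\delta$, every such pair has increment at most

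$$
C\left(\sqrt{\frac{D\ell_0\Gamma}{n}}+\frac{D\ell_0\Gamma}{\epsilon n}\right)\le\frac{c_0\epsilon}{\ell_0}. \tag{14}
$$

*Chaining.* Given $A\in\mathcal K$, let $j_0\ge0$ be least with $\mathcal E(A)\le u_{j_0}$. Then $u_{j_0}\le4\mathcal E(A)+\epsilon$. For each $j\ge j_0$, choose $A_j\in\mathcal N_j$ within $20\sqrt{u_j}$ of $A$. This chain reaches $A^*$ in at most $s$ links, and $\nu(A^*)=0$. Use (13) for the pair $(A,A_{j_0})$ and (14) for the links. This gives

$$
|\nu(A)|\le21c_0u_{j_0}+c_0\epsilon\le\tfrac14\mathcal E(A)+\epsilon.\qquad∎
$$

### B.2 Step 2: Unconstrained Heads

Put $\mathcal E^\circ(B)=\min_W\mathcal E(BW)$ and $\hat{\mathcal E}^\circ(B)=\min_W\hat L(BW)-\hat L(A^*)$.

**Lemma B.3.** *With probability at least $1-C\delta$, every $B$ satisfies*

$$
\tfrac12\mathcal E^\circ(B)-\epsilon\le\hat{\mathcal E}^\circ(B)\le\tfrac54\mathcal E^\circ(B)+\epsilon .
$$

*Proof.* The upper bound follows from Lemma B.2 and (1).

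For the lower bound, note that $N\ge C\ell$. Bernstein's inequality then gives $\max_i\hat L_i(0)\le2$ with probability at least $1-\delta$.

Given $A=BW$, let $\mathcal I=\{i:\|a_i\|_{\Sigma_i}>5\}$. Shrink these client vectors to $\Sigma_i$-norm $5$. The result $\tilde A$ lies in $\mathcal K$ and still uses the representation $B$. Replacing the shrunken vectors by zero would keep the rank at most $k$, and would lower each of their errors $\|\tilde a_i-\phi_i\|_{\Sigma_i}^2$ from at least $16$ to at most $1$. Therefore $15|\mathcal I|/M\le\mathcal E(\tilde A)$.

Since $\hat L_i$ is convex and nonnegative, $\hat L_i(\tilde a_i)\le\hat L_i(a_i)+2$ for $i\in\mathcal I$. Lemma B.2 now gives

$$
\hat L(A)-\hat L(A^*)\ge\left(\tfrac34-\tfrac2{15}\right)\mathcal E(\tilde A)-\epsilon\ge\tfrac12\mathcal E^\circ(B)-\epsilon.\qquad∎
$$

**Lemma B.4.** *Let $\hat B$ be independent of the second halves of the datasets. With probability at least $1-C\delta$, the refitted model has excess risk at most $\mathcal E^\circ(\hat B)+\epsilon$.*

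*Proof.* Condition on $\hat B$. For a given client, let $z$ be the whitened version of $\hat B^\top x$, of dimension $\operatorname{rank}\hat B\le k$. Let $\omega$ be the residual of the best population head. Then $\mathbb E[z\omega]=0$, and both $z$ and $\omega$ are $C$-sub-Gaussian.

Apply Bernstein's inequality on a $1/4$-net of the unit sphere, and take a union bound over clients. For every client,

$$
\frac1N\sum_jz_jz_j^\top\succeq\tfrac12I,\qquad\Big\|\frac1N\sum_jz_j\omega_j\Big\|^2\le\frac{C(k+\ell)}N .
$$

By the normal equations, the fitted head exceeds the risk of the best head by at most $4C(k+\ell)/N\le\epsilon$. ∎

*Proof of Theorem 5.1(i).* Since $\inf_B\hat{\mathcal E}^\circ(B)\le0$, we have $\hat{\mathcal E}^\circ(\hat B)\le\epsilon$. Lemma B.3 gives $\mathcal E^\circ(\hat B)\le4\epsilon$, and Lemma B.4 completes the proof. ∎

### B.3 Step 3: Client Gradients

Let $\bar A$ have client vectors $\bar a_i$. It uses the same representation as $A$. Write (3) as

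$$
G(A)=\nabla F(\bar A)+4(A-\bar A)+E(\bar A).
$$

**Lemma B.5.** *Suppose $N\ge C\kappa^2\ell^2N_1$. With probability at least $1-C\delta$, for all $A$ of rank at most $k$ and all $V$ of rank at most $2k$,*

$$
|\langle E(\bar A),V\rangle|\le\sqrt\epsilon\,\|V\|_F .
$$

*Proof.* Fix $\bar A$ and $V$ with $\|V\|_F\le1$. Let $v_i$ be the client vectors of $V$, and put $\omega_{ij}=x_{ij}^\top\bar a_i-y_{ij}$. Then

$$
\langle E,V\rangle=\frac2n\sum_{i,j}\Big(\mathrm{clip}_b(\omega_{ij})\,x_{ij}^\top v_i-\mathbb E[\omega_{ij}x_{ij}^\top v_i]\Big).
$$

We have $\|\omega_{ij}\|_{\psi_2}\le C\sqrt\kappa$. By Cauchy–Schwarz, the mean of this expression is at most $C\kappa e^{-cb^2/\kappa}\le\sqrt\epsilon/3$ in absolute value. Its centered part is sub-Gaussian with variance proxy $Cb^2\kappa/n$.

On the event (12), the expression is $C\kappa d\sqrt M/\delta$-Lipschitz in each argument. Here $\bar A$ carries the metric of Lemma B.2 and $V$ carries the Frobenius metric. Discretizing low-rank factors gives a net of pairs $(\bar A,V)$ with log-cardinality $Ck(d+M)\ell$ and approximation error at most $\sqrt\epsilon/3$. On this net, a union bound shows that the centered part is at most

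$$
C\sqrt{b^2\kappa\,k(d+M)\ell/n}\le\sqrt\epsilon/3.\qquad∎
$$

### B.4 Putting All Together

*Proof of Theorem 5.4.* Condition on training data for which Lemmas B.3 and B.5 hold. The map $G$ is now deterministic. We check Proposition A.2 with

$$
A^\dagger=A^*,\qquad\psi(A)=\mathcal E(\bar A)+\|A-\bar A\|_F^2 .
$$

*Condition (a).* If $a_i\ne\bar a_i$, then $a_i-\bar a_i$ is a positive multiple of $\bar a_i$, and $\|\bar a_i\|_{\Sigma_i}\ge1\ge\|\phi_i\|_{\Sigma_i}$. Hence $\langle\nabla F(\bar A),A-\bar A\rangle\ge0$. By (1) and the projection inequality, $\langle A-\bar A,A-A^*\rangle\ge\|A-\bar A\|_F^2$. Therefore

$$
\langle G,A-A^*\rangle\ge\mathcal E(\bar A)+\|\bar A-A^*\|_F^2+4\|A-\bar A\|_F^2-\sqrt\epsilon\,\|A-A^*\|_F .
$$

Condition (a) follows from the two inequalities

$$
\|\bar A-A^*\|_F^2+3\|A-\bar A\|_F^2\ge\tfrac34\|A-A^*\|_F^2,\qquad \sqrt\epsilon\,\|A-A^*\|_F\le\tfrac14\|A-A^*\|_F^2+\epsilon .
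$$

*Condition (b).* By Lemma B.5, the squares of the top $2k$ singular values of $E$ sum to at most $\epsilon$. All other singular values are then at most $\theta$. The number $\|G_\theta\|_F$ is the Frobenius distance from $G$ to the operator-norm ball of radius $\theta$. Together with (10), this gives

$$
\|G_\theta\|_F\le2\sqrt{\kappa F(\bar A)}+4\|A-\bar A\|_F+\sqrt\epsilon .
$$

By Cauchy–Schwarz, $\|G_\theta\|_F^2\le(4\kappa+17)(\Gamma+\epsilon+\psi)$.

*Condition (c).* We have $\|\bar A-\Phi\|_F\le2$ and $\|A-\bar A\|_F\le3\sqrt k$. Hence $\|G\|_{\rm op}\le4\kappa+12\sqrt k+1\le17\kappa\sqrt k$.

By Proposition A.2, with probability at least $1-\delta$ some run ends with $\mathcal E^\circ(B)\le\psi\le50\epsilon$. By Lemma B.3, the selected representation has $\hat{\mathcal E}^\circ(\hat B)\le63.5\epsilon$, and so $\mathcal E^\circ(\hat B)\le129\epsilon$. Lemma B.4 gives the risk bound. Summing $T$ over the stages gives the number of rounds. ∎

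## C Lower Bounds

### C.1 A Block Construction

We use the following packing bound (Pajor, 1998). For $r\ge2k$ and small $\zeta>0$, there are at least $(c/\zeta)^{k(r-k)}$ rank-$k$ orthogonal projectors on $\mathbb R^r$ at pairwise Frobenius distance at least $\zeta\sqrt k$.

A small constant $\zeta$ gives an alphabet of $H\ge2^{16kr}$ projectors. For any $m\ge1$, a greedy code of length $m$ and Hamming distance at least $m/2$ has at least $H^m/(2^mH^{m/2})\ge H^{m/4}$ words. We obtain a constant $c_1\in(0,1]$ and tuples $(P_1^v,\dots,P_m^v)$, $v\in\mathcal V$, with

$$
|\mathcal V|\ge2^{4mkr},\qquad\sum_{j=1}^m\|P_j^v-P_j^{v'}\|_F^2\ge c_1mk\quad(v\ne v'). \tag{15}
$$

Divide $mr\times mr$ matrices into $r\times r$ blocks. Give a client in group $j$ the diagonal covariance equal to $m$ on coordinate block $j$ and to $1$ elsewhere. Then

$$
\|A\|_\Sigma^2=\|A\|_F^2+(m-1)\sum_j\|A_{jj}\|_F^2 .
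$$

For $\beta\in[0,1]$, let $\Phi^{v,\beta}$ be block diagonal with blocks $(2-1/m)I+\beta P_j^v$. Put $F_{v,\beta}(A)=\|A-\Phi^{v,\beta}\|_\Sigma^2$. Stack orthonormal bases of the ranges of $P_1^v,\dots,P_m^v$ into $U\in\mathbb R^{mr\times k}$, and set $A^v=UU^\top$.

**Lemma C.1.**

1. *If $\beta=0$, the loss does not depend on $v$, and every $A^v$ minimizes it over rank at most $k$.*
2. *If $0<\beta\le c_1/16$ and $\operatorname{rank}A\le k$, then $F_{v,\beta}(A)-F_{v,\beta}(A^v)\ge c_1m^2k\beta/8$ for all but at most one $v$.*

*Proof.* Up to a term independent of $A$,

$$
F_{v,\beta}(A)=\|A-mI\|_F^2+(m-1)\sum_j\|A_{jj}-I\|_F^2-2m\beta\sum_j\langle P_j^v,A_{jj}\rangle .
$$

Since $U^\top U=mI$, the matrix $A^v$ is $m$ times a rank-$k$ projector. It therefore minimizes the first term. Its diagonal blocks are the $P_j^v$.

Given $A$, choose a rank-$k$ projector $Q_j$ whose range contains that of $A_{jj}$, and put $t_j=\|A_{jj}-Q_j\|_F$. Then $\|A_{jj}-I\|_F^2=t_j^2+r-k$. So the first two terms exceed their value at $A^v$ by at least $\frac m2\sum_jt_j^2$. For $m=1$ this comes from the first term, and otherwise from the second. Also,

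$$
2\big(k-\langle P_j^v,A_{jj}\rangle\big)\ge\|P_j^v-Q_j\|_F^2-2\sqrt k\,t_j .
$$

Minimizing over the $t_j$ gives

$$
F_{v,\beta}(A)-F_{v,\beta}(A^v)\ge m\beta\sum_j\|P_j^v-Q_j\|_F^2-2m^2k\beta^2 .
$$

This proves part 1. By (15) and the triangle inequality, the sum is at least $c_1mk/4$ for all but at most one $v$. This proves part 2. ∎

### C.2 Proof of Theorem 5.1(ii)

We use $x\sim\mathcal N(0,\Sigma_i)$ and $y=\phi_i^\top x+\mathcal N(0,1/2)$, with $\|\phi_i\|_{\Sigma_i}^2\le1/2$. Two such instances with the same covariances have relative entropy $2N\sum_i\|\phi_i-\phi_i'\|_{\Sigma_i}^2$.

We use Fano's inequality in the following form. If a uniform index in $\mathcal V$ can be identified with probability at least $1/2$, then for any reference law $\mathbb P_0$,

$$
\max_v\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\ge\tfrac12\log|\mathcal V|-\log2 .
$$

**The term $N_1$.** This part is standard. Take $\Sigma_i=I$ and a large constant $C_2$, and consider two families.

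- Each $\phi_i$ ranges over $[-\alpha,\alpha]^k\times\{0\}^{d-k}$, where $k\alpha^2=C_2\epsilon$. There are $p=kM$ parameters.
- There are $k$ groups of $\lfloor M/k\rfloor$ clients. Each group shares a vector in $[-\alpha,\alpha]^d$, where $d\alpha^2=C_2\epsilon$, and the remaining clients have $\phi_i=0$. There are $p=kd$ parameters.

Both families have $F^*=0$. By comparing volumes, the parameter cube contains $2^{8p}$ points at pairwise squared distance at least $cp\alpha^2$. For large $C_2$, the corresponding matrices $\Phi$ have pairwise squared distance above $4\epsilon$. An estimator with excess risk at most $\epsilon$ therefore identifies the instance.

The relative entropy to the instance $\Phi=0$ is at most $2C_2MN\epsilon$. Fano's inequality gives $MN\ge cp/\epsilon$ for both values of $p$, so $N\ge cN_1$.

**The term $N_2$.** If $\epsilon>c\Gamma$, then $N_2\le CN_1$ and we are done. Otherwise use Section C.1 with

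$$
r=2k,\qquad m=\min\big\{\lfloor\kappa\rfloor,\ \lfloor\min\{d,M\}/(2k)\rfloor\big\}.
$$

Then $mk^2\ge D/4$.

Assign each of the $mr$ columns to $n_0=\lfloor M/(mr)\rfloor$ clients. For these clients, $\phi_i$ is $\gamma$ times that column of $\Phi^{v,\beta}$, padded with zeros, where $\gamma^2=\Gamma/(18m)$. Pad their covariances with the identity. The remaining clients have $\phi_i=0$ and $\Sigma_i=I$. Columns of $\Phi^{v,\beta}$ have norm at most $3$, so $\|\phi_i\|_{\Sigma_i}^2\le\Gamma/2$. Hence Assumption 3.1 holds.

Given an output of rank at most $k$, delete the padding and the extra clients, average the client vectors over the copies of each column, and divide by $\gamma$. These vectors are the columns of an $mr\times mr$ matrix $A'$ of rank at most $k$. By Jensen's inequality, the output has error $F$ at least $(n_0\gamma^2/M)F_{v,\beta}(A')$. Replicating $\gamma A^v$ gives a feasible model with error exactly $(n_0\gamma^2/M)F_{v,\beta}(A^v)$.

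By Lemma C.1, for all but at most one $v$ the output has excess risk at least

$$
\frac{n_0\gamma^2}{M}\cdot\frac{c_1m^2k\beta}{8}\ge\frac{c_1\Gamma\beta}{576}.
$$

Choose $\beta=600\epsilon/(c_1\Gamma)$, which is at most $c_1/16$ because $\epsilon\le c\Gamma$. A successful estimator then identifies $v$.

The relative entropy to the instance $\beta=0$ is $2Nn_0\gamma^2\beta^2m^2k\le MN\Gamma\beta^2$. Fano's inequality and (15) give $MN\Gamma\beta^2\ge cmk^2$. Hence $N\ge c\Gamma D/(M\epsilon^2)$. ∎

### C.3 Proof of Theorem 6.1(ii)

Following the classical method of Nemirovski and Yudin (1983), we hide a small dip near one of many minimizers. Use Section C.1 with

$$
\beta=0,\qquad m=\lfloor\kappa/3\rfloor,\qquad r=\lfloor c_1k/(200\epsilon)\rfloor\ge2k .
$$

Pad all matrices with zeros to size $d\times M$, giving the new entries weight $1$ in $\|\cdot\|_\Sigma$. Put $\lambda^2=1/(8m^2r)$ and $f(A)=\|A-\lambda\Phi\|_\Sigma^2$, where $\Phi=\Phi^{v,0}$. Then $f(0)\le1/2$.

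By Lemma C.1, every $\lambda A^v$ attains the rank-constrained minimum $f^*$. By (15), these points have pairwise squared $\|\cdot\|_\Sigma$-distance at least $c_1k/(8r)$. With $\varrho^2=c_1k/(40r)$, the closed balls of radius $\varrho$ around them are disjoint. Discard the at most two balls that contain $0$ or $\lambda\Phi$. For each remaining $v$, define

$$
\chi_v(A)=\frac{\varrho^2}{6}\left(1-\frac{\|A-\lambda A^v\|_\Sigma^2}{\varrho^2}\right)_+^3,\qquad f_v=2(f-\chi_v).
$$

In the $\Sigma$-inner product, the Hessian of $\chi_v$ has norm at most $1$. So the Hessian of $f_v$ has eigenvalues in $[2,6]$, and its Bregman divergence lies between $\|\cdot\|_F^2$ and $3m\|\cdot\|_F^2$. Also, $f_v(0)\le1$, and both $f_v$ and its gradient vanish at $\lambda\Phi$. Thus $f_v\in\mathcal F_\kappa$.

Outside its own ball, $f_v=2f$, which is at least $2f^*$ at every matrix of rank at most $k$. In contrast,

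$$
f_v(\lambda A^v)=2f^*-\varrho^2/3<2f^*-\epsilon .
$$

A successful output for $f_v$ must therefore lie in the $v$-th ball.

Fix the randomness of an algorithm that makes at most $T$ queries, and run it on $2f$. Its queries and output meet at most $T+1$ balls. For every other $v$, it behaves identically on $f_v$ and fails. Averaging over $v$ and the randomness bounds its success probability by $(T+1)/(|\mathcal V|-2)$. By (15), success probability $1/2$ requires $T\ge\exp(c\kappa k^2/\epsilon)$. ∎
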